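# The Critical Block Size of Randomly Assembled Multi-Block ADMM for Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomly assembled cyclic ADMM (RAC-ADMM) of Mihić, Zhu and Ye splits the variables into new random blocks at every iteration. Its expected iterates converge on equality-constrained convex quadratic programs, but its actual iterates can be unstable. We ask how large the blocks must be to prevent this, and answer the question when the Hessian of the augmented Lagrangian is a diagonal matrix plus a matrix of rank $d$ and coherence $\mu$. With $p$ blocks, as $d\to\infty$ and $\log p=d^{o(1)}$, the critical block size is

$$(1+o(1))\,\frac{\mu\, d\log d}{p\log\frac{p}{p-1}} .$$

Above this size, the unmodified method converges almost surely, for every penalty parameter and every condition number, at a linear rate comparable to that of the exact augmented Lagrangian method. This half needs no restriction on $p$. Below it, there is a strictly convex problem with a single constraint on which the iterates grow exponentially with probability one. We also show that above the threshold, random assembly can beat every fixed block composition by an unbounded factor.

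## 1 Introduction

We study the convex quadratic program

$$\min_x\ \tfrac12x^THx+c^Tx\qquad\text{s.t.}\quad Ax=b,\tag{1}$$

where $H\in\mathbb R^{n\times n}$ is positive semidefinite and $A\in\mathbb R^{m\times n}$. For a penalty $\beta>0$, its augmented Lagrangian is

$$L_\beta(x;y)=\tfrac12x^THx+c^Tx-y^T(Ax-b)+\tfrac\beta2\|Ax-b\|^2,$$

with Hessian $S=H+\beta A^TA$. The augmented Lagrangian method (ALM) minimizes $L_\beta$ exactly between multiplier updates. Multi-block ADMM replaces this minimization by one Gauss–Seidel sweep over $p$ blocks of variables.

With fixed blocks in a fixed order, the method can diverge for $p\ge3$ [2]. For separable strongly convex objectives it converges under a bound on $\beta$ that shrinks like $1/p$ [3]. Randomly permuting the blocks (RP-ADMM) makes the expected iterates converge for every $\beta$ [4, 5].

Mihić, Zhu and Ye [1] introduced RAC-ADMM, which also redraws the contents of the blocks. They extended the expected convergence result, and showed that $\rho(\mathbb E[M_\omega\otimes M_\omega])<1$ implies almost sure convergence, where $M_\omega$ is the random iteration matrix. This criterion averages over all ordered partitions, and it fails on a six-variable example in [1]. Other guarantees for the actual iterates modify the algorithm. For example, Cipolla and Gondzio [6] use a problem-dependent number of sweeps per multiplier update, and Gao, Xu and Zhang [7] use proximal steps and update the multiplier after each random block step.

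The experiments in [1] suggest that the unmodified method has a regime of its own. On portfolio problems with few constraints, the iteration count changes little with the number of blocks or the random seed, and RAC-ADMM is far faster than RP-ADMM. The block size is chosen there by experience. This leads to our question: *how many variables must a random block contain for RAC-ADMM to behave like the exact ALM?*

The closest results that we know concern linear systems, where there is no multiplier. For the identity plus a multiple of the all-ones matrix, Lee and Wright [8] analyze randomly permuted coordinate descent, and Tu et al. [9] show that freshly sampled blocks beat every fixed partition. Dereziński and Yang [10] show that independently sampled blocks remove the effect of large outlying singular values after randomized preprocessing. Such contraction estimates do not settle our question. A sweep always decreases $L_\beta$, but the multiplier update can amplify the error it leaves by a factor of three. Moreover, the blocks of one sweep are dependent.

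We give a two-sided answer. First, we prove almost sure linear convergence under an explicit condition on the block size (Theorem 2.2). The main step is a deterministic formula that approximates the mean of a sweep, together with a bound on its fluctuation, both uniform in $n$, $p$ and the conditioning. Second, we prove that the condition is asymptotically sharp, including its leading constant (Theorem 3.1). The threshold is that of the coupon collector problem, which is also known to govern uniform sampling from a subspace [11].

Section 2 proves convergence for large blocks and compares RAC-ADMM with RP-ADMM. Section 3 proves divergence for small blocks. Section 4 summarizes the results and their limits.

## 2 RAC-ADMM with Large Blocks

### 2.1 The algorithm

Let $n=ps$ with $p\ge2$. Iteration $k$ consists of three steps.

1. Draw a uniformly random ordered partition $\omega=(\omega_1,\dots,\omega_p)$ of $\{1,\dots,n\}$ into blocks of size $s$, independently of the past.
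2. For $j=1,\dots,p$, minimize $L_\beta(\cdot\,;y^k)$ over $x_{\omega_j}$, with the other variables at their latest values. Call the result $x^{k+1}$.
3. Set $y^{k+1}=y^k-\beta(Ax^{k+1}-b)$.

With $z=(x;y)$ and a KKT point $z^*$, this reads $z^{k+1}-z^*=M_\omega(z^k-z^*)$. The matrix $M_\omega$ does not depend on $b$ or $c$.

### 2.2 Almost sure convergence of RAC-ADMM

#### 2.2.1 Preliminaries

We write $\|u\|_W^2=u^TWu$. Unmarked matrix norms are spectral norms, and logarithms are natural. Put

$$\kappa_p=p\log\frac p{p-1}\in(1,\,2\log2].$$

*I) Rank and coherence*

**Assumption 2.1.** *The matrix $A$ has full row rank, and $S=D^{1/2}(I+K)D^{1/2}$, where $D\succ0$ is diagonal and $K\succeq0$. For an integer $d\ge1$ and a number $\mu>0$,*

$$\operatorname{rank}K\le d,\qquad \max_i\,[K(K+pI)^{-1}]_{ii}\le\frac{\mu d}{n}.$$

These diagonal entries are ridge leverage scores [12]. They are at most the diagonal entries of the orthogonal projector onto the range of $K$. For a factor model $H=D+F^TF$, one may therefore take $d$ and $\mu$ to be the dimension and the usual coherence of the row space of $[F;A]D^{-1/2}$. Neither depends on $\beta$ or on the magnitude of $F$.

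Under Assumption 2.1 the KKT point is unique. Define

$$\alpha=\lambda_{\min}(\beta AS^{-1}A^T)\in(0,1],\qquad \|z\|_*^2=x^TSx+y^TAS^{-1}A^Ty.$$

The exact ALM multiplies $y-y^*$ by $I-\beta AS^{-1}A^T$, so its rate is $1-\alpha$.

Diagonal rescaling of $x$ commutes with the algorithm and preserves $\alpha$ and $\|\cdot\|_*$. In Sections 2.2.1–2.2.4 we therefore take $D=I$ in all calculations.

*II) A sweep as a product of projections*

Let $\hat x$ minimize $L_\beta(\cdot\,;y)$. Each block minimization acts on $S^{1/2}(x-\hat x)$ as an orthogonal projection. A sweep acts as the product $T$ of these $p$ projections. Hence $\|T\|\le1$, and reversing the order of the blocks shows that $T^T$ has the same law as $T$. Put $\bar T=\mathbb ET$ and $\Delta=T-\bar T$. Then

$$\bar T=\bar T^T,\qquad \mathbb E\,\Delta\Delta^T=\mathbb E\,\Delta^T\Delta\preceq I.\tag{2}$$

For jointly distributed random matrices $X,Y$, factoring $X\otimes Y$ into $X\otimes I$ and $I\otimes Y$ in either order and applying Cauchy–Schwarz gives

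$$\|\mathbb E\,X\otimes Y\|^2\le\min\big\{\|\mathbb EXX^T\|\,\|\mathbb EY^TY\|,\ \|\mathbb EX^TX\|\,\|\mathbb EYY^T\|\big\}.\tag{3}$$

The same holds with sums in place of expectations.

#### 2.2.2 The convergence theorem

**Theorem 2.2.** *There is an absolute constant $C_0$, and for each $\gamma\in(0,1]$ a constant $C_\gamma$, with the following property. Suppose that Assumption 2.1 holds and that*

$$\kappa_p\,s\ \ge\ \mu d\,\big((1+\gamma)\log d+C\big)\tag{4}$$

*with $C=C_\gamma$. Let $\theta=\max\{0.95,\ 1/(1+\alpha)\}$. Then, from every starting point,*

$$\mathbb E\,\sup_{k\ge0}\ \theta^{-2k}\|z^k-z^*\|_*^2\ \le\ C_0\sqrt n\,\|z^0-z^*\|_*^2 .$$

*In particular, $\|z^k-z^*\|=O(\theta^k)$ almost surely, and $\rho(\mathbb E[M_\omega\otimes M_\omega])\le\theta^2$.*

For small $\alpha$, the rate $\theta=1-\alpha+O(\alpha^2)$ agrees with that of the ALM to first order. For factor models with given $d$ and $\mu$, a single block size works for all $n$ and all $\beta$.

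The theorem also covers very small blocks when the coupling is weak. Since $K(K+pI)^{-1}\preceq K/p$, condition (4) can be met for every $p$ once $\max_iK_{ii}\le1/(2\log d+C_1)$. For $H=I$ and unit columns in $A$, this allows $\beta$ of order $1/\log(2m)$ even for $p=n$. The deterministic bound in [3] is then of order $1/n$.

The proof has three steps:

1. A random block rarely misses a direction of $K$ (Lemma 2.5).
2. The residuals within a sweep follow a deterministic recursion (Lemma 2.6), which yields Proposition 2.3 below.
3. The mean sweep has norm about $0.3$ or less, and the multiplier update has gain about $3$. Their feedback loop is therefore stable and tolerates the fluctuation.

For $t\ge0$ and $0\le j\le p$, define

$$\varphi_j(t)=1-\frac{1+t}{p}\sum_{l=1}^j\Big(1+\frac tp\Big)^{-l},\qquad \Phi(t)=\varphi_p(t)=\frac{(1+t)(1+t/p)^{-p}-1}{t},$$

where $\Phi(0)=0$.

**Proposition 2.3.** *For every $\gamma\in(0,1]$ and $\zeta>0$ there is $C=C(\gamma,\zeta)$ such that Assumption 2.1 with $D=I$ and (4) imply*

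$$\|\bar T-\Phi(K)\|\le\zeta,\qquad\|\mathbb E\,\Delta\otimes\Delta\|\le\zeta .$$

The proposition does not assert that $\Delta$ itself is small. Its proof shows that $\Delta$ essentially maps the large eigenspaces of $K$ into the small ones, which the next sweep removes.

#### 2.2.3 Mean and variance of one sweep

**Lemma 2.4.** *For $t\ge0$, we have $-\min\{0.3,\,t/2\}\le\Phi(t)\le0$ and $|\varphi_j(t)|\le1$.*

*Proof.* From $1+t\le(1+t/p)^p\le e^t$ we get

$$0\le-\Phi(t)\le\frac{1-(1+t)e^{-t}}t=\frac1t\int_0^tue^{-u}\,du\le\frac t2 .$$

The function $(1-(1+t)e^{-t})/t$ tends to zero at $0$ and at $\infty$. At its maximum, $e^t=1+t+t^2$, and its value is $t/(1+t+t^2)$. This equation has one positive root, since $(e^t-1-t)/t^2$ is increasing. The root exceeds $1.79$, because $e^{1.79}<5.99<1+1.79+1.79^2$. The maximum is thus less than $1.79/5.99<0.3$. Finally, $\varphi_j(t)$ decreases in $j$ from $1$ to $\Phi(t)$. ∎

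Write $K=B^TB$, where $B\in\mathbb R^{d\times n}$ has columns $b_i$. For an index set $V$, let $B_V$ be the corresponding submatrix and $\Gamma_V=B_VB_V^T$. Put

$$\Gamma=BB^T,\qquad\Theta=(I+\Gamma/p)^{-1},\qquad\varepsilon=\mu d/s .$$

Assumption 2.1 says that $b_i^T\Theta b_i\le\varepsilon$ for all $i$. Condition (4) gives

$$\varepsilon\le2/C,\qquad d\exp\Big(-\frac{\kappa_p}{(1+\gamma)\varepsilon}\Big)\le e^{-C/2}.\tag{5}$$

Fix $\eta\in(0,1)$ and then a positive integer $L$, both depending only on $\gamma$, such that

$$\eta\Big(2+\log\frac1\eta\Big)\le\frac\gamma{1+\gamma},\qquad\frac{16}L+\frac{512}{\eta L^2}\le\frac14 .$$

Set

$$\pi=6e^{-C/2},\qquad\nu=2\varepsilon/\eta+4\sqrt\pi,\qquad w=\lceil p/L\rceil,\qquad W=I/w+\Gamma/p .$$

By (5), $\nu$ is as small as we wish when $C$ is large. We assume $\nu\le1/4$. Note that $W\preceq\Theta^{-1}\preceq wW$. Call an index set $V$ *deficient* if $I+\Gamma_V\not\succeq\eta\Theta^{-1}$. Every subset of a deficient set is deficient.

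**Lemma 2.5.** *(i) A uniformly random set of size $s-1$ is deficient with probability at most $\pi$. (ii) A uniformly random set $V$ of a given size at most $ws$ satisfies $\Gamma_V\preceq4wW$ with probability at least $1-\pi$.*

*Proof.* We use the following bound of Tropp [13, Theorem 3.6]. For independent random symmetric matrices $X_i$,

$$\mathbb P\Big(\lambda_{\max}\Big(\sum X_i\Big)\ge t\Big)\le e^{-t}\operatorname{tr}\exp\Big(\sum\log\mathbb Ee^{X_i}\Big).$$

First include each index independently with probability $q$, and let $\xi_i$ be the indicators. If $\|u\|^2\le\varepsilon$ and $a\in\mathbb R$, convexity of the scalar log moment generating function gives

$$\log\mathbb E\exp(a\xi_iuu^T/\varepsilon)\preceq\varepsilon^{-1}\log(1-q+qe^a)\,uu^T.$$

For (i), take $q=1/p$, $u_i=\Theta^{1/2}b_i$ and $a=\log\eta$, and include the deterministic summand $a\Theta/\varepsilon$. Deficiency means $\Theta+\sum\xi_iu_iu_i^T\not\succeq\eta I$. We have $\sum u_iu_i^T=p(I-\Theta)$ and

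$$\log\eta\le p\log(1-q+q\eta)\le-\kappa_p+2\eta .$$

The probability of deficiency is therefore at most

$$d\exp\big(\varepsilon^{-1}[\eta\log(1/\eta)+2\eta-\kappa_p]\big)\le e^{-C/2},$$

by (5) and the choice of $\eta$.

For (ii), take $q=w/p$, $u_i=(wW)^{-1/2}b_i$ and $a=1$. Here $q\sum u_iu_i^T\preceq I$ and $\log(1-q+qe)\le2q$. The failure probability is at most $de^{-2/\varepsilon}\le e^{-C/2}$.

It remains to pass to fixed sizes. A binomial variable $Z$ with integer mean has that mean as a median [14]. In (ii), failure is an increasing event and $\mathbb P(Z\ge ws)\ge1/2$, so we lose at most a factor $2$. In (i), failure is a decreasing event, and

$$\frac{\mathbb P(Z=s)}{\mathbb P(Z=s-1)}=\frac{n-s+1}{n-s}\le2 .$$

Thus $\mathbb P(Z\le s-1)\ge1/6$, and we lose at most a factor $6$. ∎

Now fix $x$ with $\|x\|_S=1$. Let $x^+$ be the result of one sweep on $\frac12\|x\|^2+\frac12\|Bx\|^2$, so that $S^{1/2}x^+=TS^{1/2}x$. Abbreviate $B_j=B_{\omega_j}$, $\Gamma_j=\Gamma_{\omega_j}$ and $R_j=(I+\Gamma_j)^{-1}$. Let $r_j$ be $B$ times the current point after $j$ block updates. The optimality conditions are

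$$x^+_{\omega_j}=-B_j^Tr_j,\qquad(I+\Gamma_j)r_j=r_{j-1}-B_jx_{\omega_j}.\tag{6}$$

We compare $r_j$ with the deterministic vector $\bar r_j=B\varphi_j(K)x$. Put $h_j=(I+K/p)^{-j}Sx$. The definition of $\varphi_j$ gives

$$h_j=x+B^T\bar r_j,\qquad\bar r_j=\bar r_{j-1}-Bh_j/p .$$

Define the sampling error $N_ja=B_ja_{\omega_j}-Ba/p$ for $a\in\mathbb R^n$. By (6), the difference $\delta_j=r_j-\bar r_j$ satisfies

$$\delta_0=0,\qquad\delta_j=R_j(\delta_{j-1}-f_j),\qquad f_j=N_jh_j .\tag{7}$$

We measure errors by

$$\mathcal E_j=\|\delta_j\|^2+\sum_{l\le j}\|B_l^T\delta_l\|^2,\qquad [a]^2=\frac{\|a\|^2}p+\frac{\|Ba\|^2}{p^2}.$$

On an eigenspace of $K$ with eigenvalue $t$, the quadratic form $x\mapsto\sum_{j=1}^p[h_j]^2$ has coefficient

$$\frac{(1+t)^2}p\sum_{j=1}^p(1+t/p)^{1-2j}\le(1+t)(1-\Phi(t)).$$

Lemma 2.4 therefore gives

$$\sum_{j=1}^p[h_j]^2\le1.3.\tag{8}$$

**Lemma 2.6.** *There is an event $G$ with $\mathbb P(G^c)\le L\nu/2$ and $\mathbb E[1_G\,\mathcal E_p]\le12L\nu$.*

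*Proof.* Split $\{1,\dots,p\}$ into at most $L$ windows of at most $w$ consecutive steps. By linearity, the solution of (7) is the sum of the solutions obtained by keeping the forcing $f_j$ in one window only. In Steps 1–4 we fix a window, and $\delta_j,\mathcal E_j$ refer to its solution.

We use the following variance bound. If $\omega$ is a uniformly random subset containing a fraction $q$ of a finite set $U$, then in any Euclidean norm

$$\mathbb E\Big\|\sum_{i\in\omega}u_i-q\sum_{i\in U}u_i\Big\|^2\le q\sum_{i\in U}\|u_i\|^2.\tag{9}$$

*Step 1: an energy identity.* By (7),

$$\mathcal E_j-\mathcal E_{j-1}=\|\delta_{j-1}-f_j\|_{R_j}^2-\|\delta_{j-1}\|^2 .$$

So $\mathcal E_j$ is zero before the window and nonincreasing after it. Inside the window, put $\psi=\Theta\delta_{j-1}$ and $a=B^T\psi+h_j$. Then

$$\delta_{j-1}-f_j=(I+\Gamma_j)\psi-N_ja,\qquad\|\delta_{j-1}\|^2-\psi^T\delta_{j-1}=[B^T\psi]^2 .$$

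Expanding the square gives

$$\mathcal E_j-\mathcal E_{j-1}=-[B^T\psi]^2-\psi^TN_jB^T\psi-2\psi^Tf_j+\|N_ja\|_{R_j}^2.\tag{10}$$

*Step 2: conditioning.* Let $\mathbb E_j$ denote expectation conditional on the blocks *of this window* that precede step $j$. These blocks determine $\psi$ and $a$. Let $u$ be their number, $V$ their union and $U$ its complement. Then $u\le w-1<p/L$, so $p-u\ge p/2$. Conditionally, $\omega_j$ is a uniform $s$-subset of $U$.

Let $\pi_j$ be the conditional probability that a uniform $(s-1)$-subset of $U$ is deficient. This is also the conditional probability of one fixed event, namely that a uniform $(s-1)$-subset of the window's last block is deficient. Hence $\pi_j$ is a martingale with mean at most $\pi$.

Let $G_j$ be the event that $\Gamma_V\preceq4wW$ and that $\pi_l\le\sqrt\pi$ for all steps $l\le j$ of the window. It is determined by the conditioning blocks, and it decreases with $j$. By Lemma 2.5 and Doob's maximal inequality,

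$$\mathbb P(G_j^c)\le\pi+\sqrt\pi\le\nu/2 .$$

*Step 3: conditional means.* Put

$$\bar N=\mathbb E_jN_jB^T=\frac{u\Gamma/p-\Gamma_V}{p-u},\qquad\bar f=\mathbb E_jf_j=\frac{uBh_j/p-B_V(h_j)_V}{p-u}.$$

Both vanish if $u=0$. If $u\ge1$, then $w\le2(w-1)\le2p/L$. In either case,

$$-\tfrac{16}LW\preceq\bar N\preceq\tfrac{16}LW\qquad\text{on }G_j.\tag{11}$$

Unconditionally, $V$ is a uniform subset of size $us$. Also $b_i^TW^{-1}b_i\le w\varepsilon$. So (9) gives

$$\mathbb E\|\bar f\|^2_{W^{-1}}\le\frac{4uw\varepsilon}{p^3}\|h_j\|^2\le\varepsilon[h_j]^2.\tag{12}$$

*Step 4: the quadratic term.* If $\omega_j$ is not deficient, then $R_j\preceq\Theta/\eta$. By (9), (11) and $\Theta\preceq W^{-1}$, on $G_j$ we have

$$\mathbb E_j\|N_ja\|_\Theta^2\le\|\bar N\psi+\bar f\|^2_\Theta+\frac{\varepsilon\|a\|^2}{p-u}\le\frac{512}{L^2}\|\psi\|_W^2+2\|\bar f\|_{W^{-1}}^2+2\varepsilon[a]^2 .$$

If $\omega_j$ is deficient, we use $B_j^TR_jB_j\preceq I$ and $R_j\preceq I$ to get

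$$\|N_ja\|^2_{R_j}\le2\|a_{\omega_j}\|^2+2\|Ba\|^2/p^2 .$$

The conditional probability that $\omega_j$ is deficient is at most $\pi_j$. This remains true if we also condition on $i\in\omega_j$ for a given $i\in U$. Indeed, a uniform $s$-subset containing $i$ can be produced from a uniform $(s-1)$-subset by adding $i$ if it is absent, and a uniformly random new element otherwise. On $G_j$, deficient blocks therefore contribute at most $4\sqrt\pi\,[a]^2$. Together,

$$\mathbb E_j\|N_ja\|_{R_j}^2\le\frac{512}{\eta L^2}\|\psi\|_W^2+\frac2\eta\|\bar f\|^2_{W^{-1}}+\nu[a]^2\qquad\text{on }G_j.$$

Insert this and (11) into (10), and use

$$2|\psi^T\bar f|\le\tfrac14\|\psi\|_W^2+4\|\bar f\|^2_{W^{-1}},\qquad[a]^2\le2[B^T\psi]^2+2[h_j]^2,\qquad\|\psi\|_W^2\le\frac{\mathcal E_{j-1}}w+[B^T\psi]^2 .$$

The total coefficient of $\|\psi\|_W^2$ is at most $1/2$, and $2\nu\le1/2$. The term $-[B^T\psi]^2$ thus absorbs all positive multiples of $[B^T\psi]^2$, leaving

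$$\mathbb E_j\mathcal E_j\le\Big(1+\frac1{2w}\Big)\mathcal E_{j-1}+\frac6\eta\|\bar f\|^2_{W^{-1}}+2\nu[h_j]^2\qquad\text{on }G_j .$$

By (12),

$$\mathbb E[1_{G_j}\mathcal E_j]\le\Big(1+\frac1{2w}\Big)\mathbb E[1_{G_{j-1}}\mathcal E_{j-1}]+5\nu[h_j]^2,$$

where the first term on the right is zero at the first step of the window. At the last step, the left side is therefore at most $5\sqrt e\,\nu\sum[h_j]^2$, with the sum taken over the window.

*Step 5: adding the windows.* Let $G$ be the intersection of the final events $G_j$ of all windows. Then $\mathbb P(G^c)\le L\nu/2$. For a fixed partition, $\sqrt{\mathcal E_p}$ is a seminorm of the sequence $(\delta_j)$. Hence $\mathcal E_p$ for the full solution is at most $L$ times the sum of its values for the window solutions. Now use Step 1, (8) and $6.5\sqrt e<12$. ∎

*Proof of Proposition 2.3.* Put $t_0=(25L\nu)^{1/3}$, and choose $C$ so large that $t_0\le\min\{1,\zeta/5\}$. Let $P$ be the spectral projector of $K$ for the eigenvalues greater than $t_0$, and let $P^\perp=I-P$.

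First, $\delta_p=B(x^+-\Phi(K)x)$, and $\|\delta_p\|\le2$ always. Lemma 2.6 gives $\mathbb E\|\delta_p\|^2\le14L\nu$. Since $\|Pv\|_S^2\le(2/t_0)\|Bv\|^2$ for every $v$, each unit vector $e=S^{1/2}x$ satisfies

$$\mathbb E\|P(T-\Phi(K))e\|^2\le28L\nu/t_0\le4t_0^2.\tag{13}$$

Second, suppose that $Px=0$. By (6),

$$\|x^+\|_S^2=\|r_p\|^2+\sum_j\|B_j^Tr_j\|^2\le2\mathcal E_p+2\|\bar r_p\|^2+2\sum_j\|B_j^T\bar r_j\|^2 .$$

Lemma 2.4 gives $\|\bar r_p\|^2\le t_0^3/4$ and

$$\mathbb E\sum_j\|B_j^T\bar r_j\|^2=\frac1p\sum_j\|K\varphi_j(K)x\|^2\le t_0^2 .$$

On $G^c$ we use $\|x^+\|_S\le1$. It follows that for every unit vector $e$,

$$\mathbb E\|TP^\perp e\|^2\le25L\nu+\tfrac52t_0^2\le4t_0^2.\tag{14}$$

By (13), $\|P(\bar T-\Phi(K))\|\le2t_0$. By (14), Lemma 2.4 and symmetry, $\|P^\perp(\bar T-\Phi(K))\|\le2t_0+t_0/2$. This proves the first claim.

Centering does not increase second moments. So (13), (14) and (2) give

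$$\|\mathbb E(P\Delta)^T(P\Delta)\|\le4t_0^2,\qquad\|\mathbb E(P^\perp\Delta)(P^\perp\Delta)^T\|=\|P^\perp\,\mathbb E[\Delta^T\Delta]\,P^\perp\|\le4t_0^2 .$$

Write $\Delta\otimes\Delta=P\Delta\otimes\Delta+P^\perp\Delta\otimes\Delta$ and apply (3) to each term. This gives $\|\mathbb E\,\Delta\otimes\Delta\|\le4t_0\le\zeta$. ∎

#### 2.2.4 The multiplier update

*Proof of Theorem 2.2.* Take $C_\gamma=C(\gamma,10^{-5})$. Then

$$\|\bar T\|\le0.30001,\qquad\|\mathbb E\,\Delta\otimes\Delta\|\le10^{-5}.$$

Let $\Lambda=\beta S^{-1/2}A^TAS^{-1/2}$. Its spectrum lies in $\{0\}\cup[\alpha,1]$. With $T_k$ the sweep matrix of iteration $k$, put

$$v^k=S^{-1/2}A^T(y^k-y^*),\qquad e^k=S^{1/2}(x^k-x^*)-v^k,\qquad o^k=T_ke^k .$$

Thus $e^k$ and $o^k$ are the errors before and after the sweep, relative to the minimizer of $L_\beta(\cdot\,;y^k)$. The iteration becomes

$$v^{k+1}=(I-\Lambda)v^k-\Lambda o^k,\qquad e^{k+1}=\Lambda v^k+(I+\Lambda)o^k.\tag{15}$$

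Eliminating $v$ gives $e=a+\mathcal Zo$. Here $a^0=e^0$ and $a^k=\Lambda(I-\Lambda)^{k-1}v^0$ for $k\ge1$, and $(\mathcal Zo)^k=\sum_{l=1}^kZ_lo^{k-l}$ with

$$Z_1=I+\Lambda,\qquad Z_l=-\Lambda^2(I-\Lambda)^{l-2}\quad(l\ge2).$$

Give sequences the norm $\|o\|_\theta^2=\sum_k\theta^{-2k}\|o^k\|^2$. Write $\theta=1/(1+\alpha')$ with $\alpha'=\min\{\alpha,1/19\}$. On an eigenspace of $\Lambda$ with eigenvalue $\lambda\in[\alpha',1]$, Young's convolution inequality bounds the norm of $\mathcal Z$ by

$$\frac1\theta\Big(1+\lambda+\frac{\lambda^2}{\theta-1+\lambda}\Big)\le(1+\alpha')(3+\alpha')<3.22.\tag{16}$$

Indeed, the bracket is convex in $\lambda$, with endpoint values $2+2\alpha'$ and $3+\alpha'$. For $\lambda=0$ the norm is $1/\theta$. Consequently $\|\mathcal Z\bar T\|<0.9661$, and

$$\|(I-\mathcal Z\bar T)^{-1}\|\le30,\qquad\|\mathcal Q\|\le100,\quad\text{where }\mathcal Q=(I-\mathcal Z\bar T)^{-1}\mathcal Z .$$

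The operator $\mathcal Q$ is a convolution with a matrix kernel $(Q_l)_{l\ge1}$. Apply it to an impulse at time zero, and apply its adjoint to an impulse at an arbitrarily late time. This shows that both $\sum\theta^{-2l}Q_l^TQ_l$ and $\sum\theta^{-2l}Q_lQ_l^T$ have norm at most $10^4$. By (3),

$$\Big\|\sum_l\theta^{-2l}Q_l\otimes Q_l\Big\|\le10^4.\tag{17}$$

Let $\bar e=(I-\mathcal Z\bar T)^{-1}a$ and $\Delta_k=T_k-\bar T$. Then

$$e^k=\bar e^k+\sum_{l=1}^kQ_l\,\Delta_{k-l}e^{k-l}.$$

The vectors $\Delta_ke^k$ are martingale differences. So $X_k=\mathbb E[e^k(e^k)^T]$ satisfies

$$X_k=\bar e^k(\bar e^k)^T+\sum_{l=1}^kQ_l\,\mathbb E[\Delta X_{k-l}\Delta^T]\,Q_l^T .$$

Every finite partial sum $Y$ of $\sum_k\theta^{-2k}X_k$ therefore satisfies

$$Y\preceq\sum_k\theta^{-2k}\bar e^k(\bar e^k)^T+\sum_l\theta^{-2l}Q_l\,\mathbb E[\Delta Y\Delta^T]\,Q_l^T .$$

The Frobenius norm is monotone on positive semidefinite matrices. By vectorization and (17),

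$$\|Y\|_F\le\|\bar e\|_\theta^2+10^4\cdot10^{-5}\,\|Y\|_F .$$

Since $\operatorname{tr}Y\le\sqrt n\,\|Y\|_F$, we obtain $\mathbb E\|e\|_\theta^2\le1000\sqrt n\,\|a\|_\theta^2$.

For $\lambda\in[\alpha',1]$, (16) also gives

$$\sum_{l\ge1}\theta^{-2l}\lambda^2(1-\lambda)^{2l-2}=\frac{\lambda^2}{\theta^2-(1-\lambda)^2}\le4 .$$

Hence $\|a\|_\theta^2\le\|e^0\|^2+4\|v^0\|^2$. Next solve the first recursion in (15) and apply Cauchy–Schwarz in each eigenspace. Since $v^0$ lies in the range of $\Lambda$ and $\|o^k\|\le\|e^k\|$, this gives

$$\theta^{-k}\|v^k\|\le\|v^0\|+2\|e\|_\theta\qquad\text{for all }k.$$

The stated bound now follows from $\|z^k-z^*\|_*^2=\|e^k+v^k\|^2+\|v^k\|^2$. Applying it to two starting points and using Cauchy–Schwarz shows that the $k$-th power of $\mathbb E[M_\omega\otimes M_\omega]$ is $O(\theta^{2k})$. ∎

#### 2.2.5 Comparison with RP-ADMM

For square linear systems, [1] shows that RAC-ADMM is in expectation at least as fast as RP-ADMM with *some* block composition. Theorem 2.2 lets us compare it with *all* compositions, as [9] does for Gauss–Seidel. We first record a fact that Section 3 also needs.

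**Lemma 2.7.** *Let a matrix with rows $u_i^T$ have full column rank, and let the weights $w_i(\tau)$ be rational functions, positive for $\tau>0$. The linear map taking $(t_i)$ to the minimizer of $\sum_iw_i(\tau)(u_i^Tx-t_i)^2$ extends holomorphically to a neighborhood of $\tau=0$.*

*Proof.* By Cramer's rule and the Cauchy–Binet formula, the minimizer is a convex combination of the solutions of the nonsingular square subsystems of $u_i^Tx=t_i$ (see [15]). These solutions do not depend on the weights. The entries of the map are thus rational in $\tau$ and bounded for $\tau>0$, so they have no pole at zero. ∎

**Corollary 2.8.** *Fix $F$, a matrix $A$ of full row rank, and $\beta>0$. Let $H=\tau I+F^TF$. Suppose that $B=[F;\sqrt\beta A]$ has rank $d\le s$, that any $d$ of its columns are independent, and that the coherence $\mu$ of its row space satisfies (4) with $C=C_\gamma$. As $\tau\downarrow0$, the almost sure rate of RAC-ADMM stays bounded away from $1$. In contrast, for every fixed composition into blocks of size $s$, the iteration matrix of RP-ADMM satisfies $\liminf_{\tau\downarrow0}\rho(\mathbb EM_{RP})\ge1$.*

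*Proof.* The number $\alpha$ is nondecreasing as $\tau$ decreases, so the first claim follows from Theorem 2.2.

For the second, take $b=c=0$ and fix the blocks. The vectors $x$ with $x_{\omega_j}\in\operatorname{range}B_j^T$ for all $j$ form a space of dimension $pd>d$. It therefore contains some $x\ne0$ with $Bx=0$. At $(x;0)$, the update of block $j$ is

$$(\tau I+B_j^TB_j)^{-1}B_j^TB_jx_{\omega_j},$$

which tends to $x_{\omega_j}$. By Lemma 2.7 every block update has a limit as a linear map. Each of these limits fixes $(x;0)$, and so does the multiplier update. Hence $\mathbb EM_{RP}$ converges to a matrix with eigenvalue $1$. ∎

For odd $d$, an example is a matrix $B$ whose rows span the trigonometric polynomials of degree at most $(d-1)/2$, sampled at $n$ equally spaced points. Any $d$ of its columns are independent, and $\mu=1$.

## 3 RAC-ADMM with Small Blocks

We now show that the factor $1+\gamma$ in (4) cannot be replaced by $1-\gamma$.

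**Theorem 3.1.** *For every $\gamma\in(0,1)$ there is $d_0$ with the following property. Let $d\ge d_0$, $\ 2\le p\le\exp(d^{\gamma/3})$, $\ s\ge d$ and $n=ps$. Let $\mu\ge1$ be such that $g=n/(\mu d)$ is an integer, and suppose that*

$$\kappa_p\,s\le(1-\gamma)\,\mu d\log d.\tag{18}$$

*Then for every $\beta>0$ there is a problem (1) with $H\succ0$ and $m=1$ that satisfies Assumption 2.1, and on which, from Lebesgue-almost every starting point,*

$$\lim_{k\to\infty}\frac1k\log\|z^k-z^*\|>0\qquad\text{almost surely}.$$

The expected iterates still converge on this problem [1]. The theorem includes $p=2$. For $\mu=1$, the constraint can be taken to be the budget constraint $\sum_ix_i=1$.

In the construction, a block can correct the constraint violation only if it meets each of $d$ groups of variables. Below the threshold this rarely happens. In the meantime the multiplier accumulates the violation, so the eventual correction overshoots.

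### 3.1 The problem

Choose $d$ disjoint groups of $g$ indices each. Let $J\in\{0,1\}^{d\times n}$ have their indicator vectors as rows, and let $\Pi=I-\mathbf 1\mathbf 1^T/d$. For $\tau>0$, put

$$A=\mathbf 1^TJ,\qquad H_\tau=\tau I+\tau^{-1}J^T\Pi J+\tfrac\beta2A^TA .$$

The range of $S-\tau I$ is the row space of $J$. It has dimension $d$, and its projector has diagonal entries at most $1/g=\mu d/n$. So Assumption 2.1 holds with $D=\tau I$.

We may take $b=c=0$. Up to a term independent of $x$,

$$2L_\beta(x;y)=\tau\|x\|^2+\tau^{-1}\|\Pi Jx\|^2+\frac{3\beta}2\Big(Ax-\frac{2y}{3\beta}\Big)^2.\tag{19}$$

By Lemma 2.7, the finitely many matrices $M_\omega(\tau)$ extend holomorphically to a common disc around $0$. For $\tau$ in this disc, define the top Lyapunov exponent

$$\mathcal L(\tau)=\lim_{k\to\infty}\frac1k\,\mathbb E\log\|M_{\omega^k}(\tau)\cdots M_{\omega^1}(\tau)\|\in[-\infty,\infty),$$

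where the partitions $\omega^1,\omega^2,\dots$ are independent. By the Furstenberg–Kesten theorem [16], the same limit holds almost surely without the expectation.

### 3.2 Divergence of RAC-ADMM

Call a block *complete* if it meets every group. Let $q$ be the probability that a random partition contains a complete block.

**Lemma 3.2.** *Under the hypotheses of Theorem 3.1, with $d_0$ large enough, $0<q\le1/8$.*

*Proof.* We have $q>0$ because $s\ge d$. Since $g\le n/d$, a given block misses a given group with probability

$$\prod_{i=0}^{g-1}\Big(1-\frac s{n-i}\Big)\ge\Big(1-\frac d{p(d-1)}\Big)^g\ge\exp\Big(-\Big(1+\frac4{d-1}\Big)\frac{g\kappa_p}p\Big)$$

for $d\ge3$. By (18), $g\kappa_p/p\le(1-\gamma)\log d$. For large $d$, this probability is therefore at least $d^{-1+\gamma/2}$.

The membership indicators of a uniform $s$-subset are negatively associated [17]. In particular, for increasing events that depend on disjoint sets of indicators, the probability of their intersection is at most the product of their probabilities. A given block is thus complete with probability at most

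$$(1-d^{-1+\gamma/2})^d\le\exp(-d^{\gamma/2}).$$

A union bound gives $q\le\exp(d^{\gamma/3}-d^{\gamma/2})\le1/8$ for large $d$. ∎

**Lemma 3.3.** *We have $\mathcal L(0)\ge q(1-7q)\log3>0$.*

*Proof.* Suppose that $\Pi Jx=0$, that is, all group sums are equal. Consider one block update in the limit $\tau\downarrow0$. Comparing the minimizer of (19) with the unchanged point shows that the limit again satisfies $\Pi Jx=0$. There are two cases.

- If the block is not complete, some group sum is unchanged. Then all group sums are unchanged, and so is $Ax$.
- If the block is complete, it can make the last two terms of (19) vanish. The minimum of (19) is then $O(\tau)$, so the limit satisfies $Ax=2y/(3\beta)$.

On the invariant subspace $\Pi Jx=0$, the quantity $\sigma=Ax$ therefore evolves at $\tau=0$ by

$$\sigma^{k+1}=\begin{cases}2y^k/(3\beta)&\text{if the sweep has a complete block},\\ \sigma^k&\text{otherwise},\end{cases}\qquad y^{k+1}=y^k-\beta\sigma^{k+1}.$$

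Call an iteration of the first kind a correction. Start from $x=0$, $y=1$. After the first correction, $\sigma\ne0$. After any correction, $y=\beta\sigma/2$. If the next correction comes $N$ iterations later, it uses the multiplier $\beta\sigma/2-(N-1)\beta\sigma$. It therefore replaces $\sigma$ by

$$\frac{3-2N}3\,\sigma .$$

The gaps $N$ are independent and geometric with mean $1/q$. The modulus of the factor is $1/3$ for $N\le2$, at least $1$ for $N\ge3$, and at least $3$ for $N\ge6$. Thus

$$\mathbb E\log\frac{|3-2N|}3\ge\big(\mathbb P(N\ge6)-\mathbb P(N\le2)\big)\log3\ge(1-7q)\log3 .$$

By the strong law of large numbers, $\lim k^{-1}\log|\sigma^k|\ge q(1-7q)\log3$ almost surely. The matrix product grows at least this fast. ∎

It remains to pass to some $\tau>0$. Lyapunov exponents of singular matrices need not be continuous, so we use subharmonicity, a device that goes back to Herman [18] and to Craig and Simon [19].

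*Proof of Theorem 3.1.* The function

$$\mathcal L_k(\tau)=k^{-1}\,\mathbb E\log\|M_{\omega^k}(\tau)\cdots M_{\omega^1}(\tau)\|$$

is a finite average of logarithms of norms of holomorphic matrices, so it is subharmonic. By submultiplicativity, $\mathcal L_{2^j}$ decreases to $\mathcal L$. Since $\mathcal L(0)>-\infty$, the limit $\mathcal L$ is subharmonic.

A connected subset of the plane with more than one point is non-thin at every point of its closure [20, Theorem 3.8.3]. Applied to a real segment ending at zero, this says that

$$\limsup_{\tau\downarrow0}\mathcal L(\tau)=\mathcal L(0)>0 .$$

Fix a real $\tau>0$ with $\mathcal L(\tau)>0$. By the multiplicative ergodic theorem, which does not require invertibility [21], almost surely every vector outside a proper subspace has exponential growth rate $\mathcal L(\tau)$. By Fubini's theorem, almost every starting point has this growth rate almost surely. ∎

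## 4 Summary

For quadratic programs whose augmented Hessian is diagonal plus rank $d$ with coherence $\mu$, the worst-case behavior of RAC-ADMM changes at block size $(1+o(1))\mu d\log d/\kappa_p$. Above it, one sweep per multiplier update gives almost sure linear convergence at a rate comparable to that of the exact ALM. Below it, a single constraint can cause almost sure exponential divergence. The results have the following limits.

- The threshold is sharp as $d\to\infty$ with $\log p=d^{o(1)}$. The constant $C_\gamma$ produced by our proof is very large, so (4) is a scaling law and not a numerical tuning rule.
- Divergence is a worst-case statement. The example is explicit except for the scalar $\tau$, whose existence is proved nonconstructively.
- We treat equality constraints and uniformly drawn blocks. Bounds on the variables, and the smart grouping strategy of [1], are not covered.

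## References

[1] K. Mihić, M. Zhu, Y. Ye. Managing randomization in the multi-block alternating direction method of multipliers for quadratic optimization. arXiv:1903.01786.

[2] C. Chen, B. He, Y. Ye, X. Yuan. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Math. Program.* 155 (2016).

[3] D. Han, X. Yuan. A note on the alternating direction method of multipliers. *J. Optim. Theory Appl.* 155 (2012).

[4] R. Sun, Z.-Q. Luo, Y. Ye. On the efficiency of random permutation for ADMM and coordinate descent. arXiv:1503.06387.

[5] C. Chen, M. Li, X. Liu, Y. Ye. Extended ADMM and BCD for nonseparable convex minimization models with quadratic coupling terms: convergence analysis and insights. arXiv:1508.00193.

[6] S. Cipolla, J. Gondzio. Random multi-block ADMM: an ALM based view for the QP case. arXiv:2012.09230.

[7] X. Gao, Y. Xu, S. Zhang. Randomized primal-dual proximal block coordinate updates. arXiv:1605.05969.

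[8] C.-P. Lee, S. J. Wright. Random permutations fix a worst case for cyclic coordinate descent. *IMA J. Numer. Anal.* 39 (2019).

[9] S. Tu, S. Venkataraman, A. C. Wilson, A. Gittens, M. I. Jordan, B. Recht. Breaking locality accelerates block Gauss–Seidel. arXiv:1701.03863.

[10] M. Dereziński, J. Yang. Solving dense linear systems faster than via preconditioning. *STOC* (2024).

[11] J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.* 3 (2011).

[12] A. El Alaoui, M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NIPS* (2015).

[13] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12 (2012).

[14] K. Jogdeo, S. M. Samuels. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. *Ann. Math. Statist.* 39 (1968).

[15] A. Ben-Tal, M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139 (1990).

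[16] H. Furstenberg, H. Kesten. Products of random matrices. *Ann. Math. Statist.* 31 (1960).

[17] K. Joag-Dev, F. Proschan. Negative association of random variables with applications. *Ann. Statist.* 11 (1983).

[18] M. R. Herman. Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2. *Comment. Math. Helv.* 58 (1983).

[19] W. Craig, B. Simon. Subharmonicity of the Lyaponov index. *Duke Math. J.* 50 (1983).

[20] T. Ransford. *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.

[21] D. Ruelle. Ergodic theory of differentiable dynamical systems. *Publ. Math. IHÉS* 50 (1979).
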